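\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\title{\LARGE\bf Communication Links for Near-Optimal Control of Linear Multi-Agent Systems: The Price of Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal linear quadratic regulator (LQR) for $N$ decoupled agents whose cost is coupled by a graph Laplacian generally links every two agents. We study how many links a static state feedback needs if its cost must be close to the optimum for every initial state. For homogeneous agents of any fixed dimensions and any weighted graph, $O(N\eps^{-1}\log^2(2\kappa/\eps))$ links achieve the factor $1+\eps$, where $\kappa$ is the condition number of the Laplacian. An arbitrarily small heterogeneity can destroy this property. For every connected graph and every factor $c$, there are nearly identical third-order agents and a very large scaling of the graph weights for which every gain within the factor $c$ has at least $N^2/8$ links. If the coupling weight of each agent is at most $\gamma$ times its own state weight, then $O(N(1+\gamma)^3\chi/\eps)$ links suffice for heterogeneous agents of fixed dimensions on any graph, where $\chi$ measures the stiffness of the single-agent regulators. With one more logarithmic factor, the links can be drawn by random walks, and the gains follow from single-agent Riccati equations and linear equations. For $\gamma\geq1$ and small $\eps$, some instances with $\chi=O(\gamma^{5/2})$ need $\Omega(N\min\{N,\gamma/\eps\})$ links.
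\end{abstract}

\section{Introduction}

The LQR of a large multi-agent system (MAS) is expensive to compute and to implement. Its Riccati equation has the size of the whole network, and its gain is typically dense even when the agents interact only through a sparse cost. Jing, Bai, George and Chakrabortty \cite{Jing} address both difficulties for heterogeneous agents with a Laplacian-coupled cost. They cluster the cost graph, learn one small regulator per cluster, and add a global term obtained by least squares. The resulting controller is stabilizing, and the clustering is chosen to reduce either the number of communication links or a bound on the optimality gap. Their work leaves open the trade-off between these two quantities: how many links does a given suboptimality require, and can it be reached by solving only small problems?

Existing results answer other parts of this question. For identical agents, the problem splits along the eigenvectors of the coupling \cite{Gao}, and suboptimal distributed gains are designed in \cite{Borrelli,Jiao}. These works do not bound the links needed for a prescribed factor $1+\eps$, and neither does sparsity-promoting synthesis \cite{Lin}. The strongest general guarantees we know of truncate the optimal gain or response to a neighborhood of each agent \cite{Shin,Zhang,Zhou}. They treat discrete time and allow coupled dynamics. The size-independent bounds of \cite{Shin,Zhou} require uniformly stabilizable and detectable systems on graphs of subexponential growth. This excludes expanders, and also large formations with a few leaders. Limitations of local feedback on lattices are established in \cite{Bamieh}, but they do not apply to a controller that may choose long links.

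In this paper the links may be placed freely, and the guarantee must hold for every initial state. We find that the answer depends sharply on whether the agents are identical.
\begin{itemize}
\item For homogeneous agents of fixed dimensions, the number of links per agent is polylogarithmic in the condition number of the Laplacian (Theorem~\ref{th:hom}). No conditioning assumption is made on the agent.
\item For heterogeneous agents and unrestricted weights, no finite approximation factor can be guaranteed with fewer than $N^2/8$ links, whatever the connected graph (Theorem~\ref{th:dense}).
\item For heterogeneous agents with coupling ratio $\gamma$ and stiffness $\chi$, defined in Section~\ref{sec:het}, the number of links per agent is at most a polynomial in $\gamma$ and $\chi$ divided by $\eps$. Up to a logarithmic factor, this is achieved by a design that decomposes into single-agent problems (Theorem~\ref{th:walk}). A polynomial dependence and the factor $1/\eps$ are both necessary (Theorem~\ref{th:osc}).
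\end{itemize}
Thus heterogeneity turns a polylogarithmic dependence on the conditioning into a polynomial one. The lower bounds concern static gains, which is the controller class of \cite{Jing}.

Our upper bounds use spectral sparsification \cite{BSS,CHS}. It was applied to consensus feedback by Siami and Motee \cite{Siami}, and to polynomials of random-walk matrices by Cheng et al.\ \cite{Cheng}. Sparsifying the cost graph is not enough for LQR, because the optimal gain remains dense. Moreover, that gain is in general not a Laplacian, and its approximation error has to be controlled in closed loop over many time scales. The main new tool is a bound on the analytic continuation of the LQR gain to complex cost weights (Lemma~\ref{le:sector}).

Section~\ref{sec:prob} states the problem. Sections~\ref{sec:hom} and~\ref{sec:het} treat homogeneous and heterogeneous agents. Section~\ref{sec:app} applies the results to formation maneuvers, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

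\textbf{Notation}: $|\cdot|$ is the Euclidean norm, and $\|x\|_P^2=x^*Px$. The symbol $\|\cdot\|$ denotes the $L^2(0,\infty)$ norm of a signal or the induced norm of an operator, and $\|\cdot\|_F$ is the Frobenius norm. The $i$-th unit vector is $e_i$, and $\jmath=\sqrt{-1}$. Constants in $O(\cdot)$ and $\asymp$ are absolute unless stated otherwise.

\section{Problem Formulation}\label{sec:prob}

We use the model of \cite{Jing}. There are $N\geq2$ agents
\begin{equation}\label{mas}
\dot x_i=A_ix_i+B_iu_i,\qquad x_i\in\mathbb R^n,\ u_i\in\mathbb R^m,
\end{equation}
written together as $\dot x=\cA x+\cB u$. The cost is
\begin{equation}\label{cost}
J(x,u)=\int_0^\infty (x^\top Qx+u^\top Ru)\,dt,\quad Q=\bar Q+G\otimes\tilde Q.
\end{equation}
Here $\bar Q=\diag\{\bar Q_i\}\succeq0$, $\tilde Q\succeq0$ and $R=\diag\{R_i\}\succ0$. The matrix $G$ is the Laplacian of a connected undirected graph with positive weights, and $d_i=G_{ii}$.

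\begin{assumption}\label{as:1}
$(\cA,\cB)$ is controllable and $(Q^{1/2},\cA)$ is observable.
\end{assumption}

Let $P\succ0$ be the stabilizing Riccati solution and $K^\star=R^{-1}\cB^\top P$. We call $K$ \emph{$c$-optimal} if $u=-Kx$ is stabilizing and has cost at most $c\|x(0)\|_P^2$ for every $x(0)$. The number of \emph{links} $n_c(K)$ is the number of ordered pairs $(i,j)$, $i\ne j$, whose $m\times n$ block $K(i,j)$ is nonzero.

Rescaling each agent's input changes neither notion, so we may take $R=I$. A \emph{trajectory} is a solution $(x,u)$ of \eqref{mas} with $x,u\in L^2$. Completing the square gives
\begin{equation}\label{diss}
\tfrac{d}{dt}\|x\|_P^2=|u+K^\star x|^2-x^\top Qx-|u|^2.
\end{equation}
Hence every trajectory satisfies
\begin{equation}\label{square}
J=\|x(0)\|_P^2+\|u+K^\star x\|^2,\qquad \|K^\star x\|\leq2\sqrt J.
\end{equation}
Both upper bounds use the next two lemmas.

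\begin{lemma}\label{le:gain}
Let $0<\eps\leq1$. If $\|\Delta x\|^2\leq\frac\eps2J(x,u)$ for every trajectory, then $K^\star+\Delta$ is $(1+\eps)$-optimal.\QEDA
\end{lemma}

\begin{lemma}\label{le:sparse}
Let $Z_e=\left[\begin{smallmatrix}U_e&F_e\\F_e^\top&V_e\end{smallmatrix}\right]\succeq0$ be finitely many real matrices of order $D$, and let $0<\delta<1$. There are weights $c_e\geq0$, of which $O(D/\delta^2)$ are nonzero, such that $\Delta=\sum_e(c_e-1)F_e$ satisfies $\Delta^\top\Delta\preceq\delta^2\|\sum_eU_e\|\sum_eV_e$.\QEDA
\end{lemma}

\section{Sparse Control of Homogeneous MAS}\label{sec:hom}

We call the MAS \emph{homogeneous} if
\begin{equation}\label{hom}
A_i=A,\quad B_i=B,\quad R_i=\mu_iR_0,\quad \bar Q_i=\mu_iQ_0+\ell_i\tilde Q,
\end{equation}
with $\mu_i>0$, $\ell_i\geq0$ and $Q_0\succeq0$. The numbers $\ell_i$ allow leaders, and the $\mu_i$ allow agents of different sizes. With $M=\diag\{\mu_i\}$, define
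\[
\cL=M^{-1/2}(G+\diag\{\ell_i\})M^{-1/2}.
\]
Let $\kappa$ be the ratio of the largest to the smallest positive eigenvalue of $\cL$.

\begin{theorem}\label{th:hom}
Under Assumption~\ref{as:1} and \eqref{hom}, for every $0<\eps\leq1$ there is a $(1+\eps)$-optimal gain $K$ with
\[
n_c(K)=O\Big(e^{6\pi n}(n+m)\,\frac N\eps\log^2\frac{2\kappa}\eps\Big).
\]
\QEDA
\end{theorem}

The bound does not depend on the entries of $A,B,Q_0,\tilde Q,R_0$. The agent may be unstable, non-minimum phase or lightly damped. For an unweighted graph with $\mu_i=1$ and $\ell_i\in\{0,1\}$ we have $\kappa=O(N^3)$, so $O(\log^2N)$ links per agent suffice when $n,m,\eps$ are fixed.

To describe the proof, consider one agent with $R_0=I$ and the cost
\[
J_\lambda(x,u)=\int_0^\infty\big(x^*(Q_0+\lambda\tilde Q)x+|u|^2\big)dt.
\]
Let $k(\lambda)$ be its optimal gain. After scaling, $K^\star$ is the matrix function $k(\cL)$. Cauchy's formula expresses this function through the resolvents of $\cL$. At points of the left half-plane, these resolvents are dominated by Laplacians and can be sparsified. We therefore need to control $k$ at such points.

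\begin{lemma}\label{le:sector}
Let $(A,B)$ be controllable and $((Q_0+\tilde Q)^{1/2},A)$ observable. Then $k$ extends analytically from $(0,\infty)$ to $\mathbb C\setminus(-\infty,0]$. For $|\arg\zeta|\leq3\pi/4$, every complex trajectory of the agent satisfies
\begin{equation}\label{sector}
\|k(\zeta)x\|\leq\alpha J_{|\zeta|}(x,u)^{1/2},\qquad\alpha=4e^{3\pi n}.
\end{equation}
\QEDA
\end{lemma}

\begin{remark}
We have not optimized $\alpha$. The factor $e^{6\pi n}$ in Theorem~\ref{th:hom} can be replaced by $(\alpha+2)^2$ for any $\alpha$ that satisfies \eqref{sector} for the given agent. For a scalar integrator, $\alpha=1$.
\end{remark}

\section{Sparse Control of Heterogeneous MAS}\label{sec:het}

\subsection{Nearly Identical Agents Can Require a Dense Gain}

Consider double integrators, each of which carries one unstable mode:
\begin{equation}\label{cart}
\ddot q_i=u_i,\qquad\dot\xi_i=z_i\xi_i+q_i,\qquad z_i=1+hi.
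\end{equation}
Let $x_i=(q_i,\dot q_i,\xi_i)$, $\bar Q_i=I_3$, $\tilde Q=\diag\{1,0,0\}$, $R_i=1$ and $G=wG_0$. Assumption~\ref{as:1} holds.

\begin{theorem}\label{th:dense}
Let $G_0$ be the Laplacian of any connected graph on $N\geq2$ vertices, and let $c\geq1$. Let $r$ be an integer nearest to $(N+1)/4$, and put $s=2r-1$ and $w=h^{-2s}$. For all sufficiently small $h>0$, every $c$-optimal gain for \eqref{cart} has at least $N^2/8$ links.\QEDA
\end{theorem}

If the cost is kept and every $z_i$ is replaced by $1$, then Theorem~\ref{th:hom} applies with $\kappa$ independent of $w$. On a path, for example, $O(N\log^2N)$ links then give a $2$-optimal gain. An arbitrarily small change of the dynamics makes every gain with so few links worse than any prescribed factor, once $w$ is large enough.

The mechanism is as follows. A common motion of all agents can stabilize $\xi$ cheaply when $\xi_i$ is a polynomial of low degree in $i$. Other values of $\xi$ require breaking the formation. A good gain must react strongly to the second kind and only mildly to the first. By the Vandermonde determinant, a short row cannot do both.

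\subsection{Decomposition by Random Walks}

The weight $w$ in Theorem~\ref{th:dense} is exponentially large in $N$. We now bound the coupling.

\begin{assumption}\label{as:2}
For some $\gamma>0$, $d_i\tilde Q\preceq\gamma\bar Q_i$ for all $i$.
\end{assumption}

Let $Q_i=\bar Q_i+d_i\tilde Q$, the $i$-th diagonal block of $Q$. By Assumption~\ref{as:1}, $(Q_i^{1/2},A_i)$ is observable. Let $\Pi_i\succ0$ solve the single-agent equation
\begin{equation}\label{local}
A_i^\top\Pi_i+\Pi_iA_i+Q_i-\Pi_iB_iB_i^\top\Pi_i=0,
\end{equation}
and let $\bar A_i=A_i-B_iB_i^\top\Pi_i$. The number $\beta=\max_i\|B_i^\top\Pi_iB_i\|$ measures the largest bandwidth of these regulators. Let $T$ be a common settling time, meaning that $\|e^{\bar A_iT}x\|_{\Pi_i}\leq\frac12\|x\|_{\Pi_i}$ for all $i$ and $x$. The \emph{stiffness} is $\chi=1+\beta T$.

Put $C=\tilde Q^{1/2}$. Suppose that agent $i$ tracks a known signal $r\in L^2$ by minimizing
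\begin{equation}\label{track}
\int_0^\infty\big(x_i^\top\bar Q_ix_i+|u_i|^2+d_i|Cx_i-r|^2\big)dt.
\end{equation}
The optimal input is $u_i=-B_i^\top(\Pi_ix_i-b)$, where $b(t)=d_i\int_0^\infty e^{\bar A_i^\top\tau}C^\top r(t+\tau)d\tau$. By linearity,
\begin{equation}\label{ops}
Cx_i=H_ix_i(0)+\Gamma_ir,\quad u_i(0)=-B_i^\top\Pi_ix_i(0)+\Phi_ir.
\end{equation}
Here $(H_ix)(t)=Ce^{\bar A_it}x$ and $\Phi_i=d_i(H_iB_i)^*$, and $\Gamma_ir$ is the response from rest. For a walk $p=(i_0,\dots,i_l)$ of length $l\geq1$, define the $m\times n$ matrix
\begin{equation}\label{Kp}
K_p=-\Phi_{i_0}\Gamma_{i_1}\cdots\Gamma_{i_{l-1}}H_{i_l}.
\end{equation}
It describes a chain in which the last agent regulates itself and each other agent tracks the next one.

Computing $K_p$ takes only $l$ Sylvester equations. Indeed, if $r=E\zeta$ with $\dot\zeta=S\zeta$ stable, then $b=Y\zeta$, where $\bar A_i^\top Y+YS+d_iC^\top E=0$. The response $\dot x_i=\bar A_ix_i+B_iB_i^\top Y\zeta$ is then appended to $\zeta$.

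\begin{algorithm}[t]
\caption{Random-Walk Design for Heterogeneous MAS}\label{alg}
\textbf{Input}: the agents, the cost, $\rho=\gamma/(1+\gamma)$ and an integer $N_w$.\\
\textbf{Output}: a gain $K$ with $n_c(K)\leq2N_wN$.
\begin{itemize}
\item[1.] Each agent solves \eqref{local}. Set $K=K^0:=\diag\{B_i^\top\Pi_i\}$.
\item[2.] From each vertex, run $N_w$ independent walks with transition probabilities $W_{ij}=-G_{ij}/d_i$ for $j\neq i$. After each step, continue with probability $\rho$.
\item[3.] For a walk $p$ of length $l$ from $i$ to $j$, define
\[
M_p=\frac{d_j}{d_i+d_j}\,\frac{e_ie_j^\top\otimes K_p}{(1-\rho)\rho^{l-1}}.
\]
For each sampled walk $p$, add $(M_p+M_{\bar p})/N_w$ to $K$, where $\bar p$ is the reversed walk.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:walk}
Suppose that Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $0<\eps\leq1$ and $0<\vartheta<1$.

(i) There is a $(1+\eps)$-optimal gain with
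\[
n_c(K)=O\big((n+m)N(1+\gamma)^3\chi/\eps\big).
\]

(ii) If $N_w\geq64(1+\gamma)^3\chi\,\eps^{-1}\log((n+m)N/\vartheta)$, then Algorithm~\ref{alg} returns a $(1+\eps)$-optimal gain with probability at least $1-\vartheta$.\QEDA
\end{theorem}

\begin{remark}
As in \cite{Jing}, the controller has a local part given by small Riccati equations and a global part given by linear equations. Given $N_w$, the links are drawn without knowledge of the dynamics. Each gain involves only the agents on one walk, whose mean length is $1+\gamma$. If $(A_i,B_i)$ is unknown, it can be recovered by least squares from noise-free, persistently exciting data of agent $i$ alone. Estimating an inverse by stopped random walks goes back to von Neumann and Ulam \cite{Forsythe}.
\end{remark}

\subsection{Polynomial Dependence Is Necessary}

\begin{theorem}\label{th:osc}
There is an absolute constant $c_0>0$ with the following property. For all $N\geq2$, $\gamma\geq1$ and $0<\eps\leq c_0$, there is a MAS with $n=3$ and $m=1$ that satisfies Assumptions~\ref{as:1} and~\ref{as:2}, has $\chi=O(\gamma^{5/2})$, and for which every $(1+\eps)$-optimal gain has
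\[
n_c(K)\geq c_0N\min\{N,\gamma/\eps\}.
\]
\QEDA
\end{theorem}

Each agent in this construction is an integrator that drives an oscillator with frequency in $[1,2]$. For $\gamma=N$, the graph can be taken to be the unweighted complete graph. Then $\Omega(N^2)$ links are needed at a fixed small accuracy, although $\gamma$ and $\chi$ are polynomial in $N$. With equal frequencies, Theorem~\ref{th:hom} gives $O(N)$ links for the same cost. The theorem also shows that the order $N/\eps$ in Theorem~\ref{th:walk}(i) is optimal for a fixed $\gamma\geq1$, a large enough fixed bound on $\chi$, and $N\geq\gamma/\eps$.

\section{Application to Formation Maneuver Control}\label{sec:app}

The maneuver problem of \cite{Jing}, without disturbances, has planar agents $M_i\ddot q_i+C_i\dot q_i=u_i$ and the weights $Q=(G+\diag\{\ell_i\})\otimes I_4$ and $R=I$. The graph is unweighted, and $\ell_i\in\{0,1\}$ marks a nonempty set of leaders. The clustering in \cite{Jing} needs a leader in every cluster, so a formation with one leader cannot be decomposed in that way.

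Suppose first that $M_i=m_iM_0$ and $C_i=m_iC_0$. In terms of the inputs $u_i/m_i$, condition \eqref{hom} holds with $\mu_i=m_i^2$ and $Q_0=0$. The eigenvalues of $G+\diag\{\ell_i\}$ lie in $[N^{-2},2N]$. Theorem~\ref{th:hom} therefore gives a $(1+\eps)$-optimal gain with
\[
O\Big(\frac N\eps\log^2\frac{N\max_im_i}{\eps\min_im_i}\Big)
\]
links, on any connected graph and even with a single leader.

Suppose next that $M_i$ and $C_i$ are arbitrary within a fixed compact set of positive definite matrices. Assume that the degrees are bounded and that a fixed positive multiple of $I$ is added to $Q$. Then $\gamma$ and $\chi$ are bounded independently of $N$. Algorithm~\ref{alg} achieves the factor $1+\eps$ with $O(N\eps^{-1}\log N)$ links with high probability, also on expanders. The constant depends on the bounds just named. Neither theorem covers non-proportional agents whose followers have no state weight of their own.

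\section{Conclusion}\label{sec:con}

For agents of fixed dimensions, the number of links per agent needed by near-optimal static feedback is at most polylogarithmic in the conditioning when the agents are homogeneous. For heterogeneous agents it is polynomial in the worst case, and without bounds on the weights a constant fraction of all links can be necessary for any given factor. The exponents in Theorems~\ref{th:walk} and~\ref{th:osc} do not match, and we do not know whether the dependence on $\chi$ in Theorem~\ref{th:walk} or on $\kappa$ in Theorem~\ref{th:hom} can be removed. Our lower bounds do not cover controllers with memory, relayed signals, or sparse factorizations of the gain such as those in \cite{Adler}.

\section{Appendix}

We write $\cA_K=\cA-\cB K$ and $\cA_\star=\cA-\cB K^\star$.

\medskip
{\it Proof of Lemma~\ref{le:gain}:}
Let $K=K^\star+\Delta$ and $v=u+K^\star x$. Trajectories from rest have $J=\|v\|^2$, so $\Delta(zI-\cA_\star)^{-1}\cB$ has $H^\infty$ norm less than one. Hence
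\[
\det(zI-\cA_K)=\det(zI-\cA_\star)\det(I+\Delta(zI-\cA_\star)^{-1}\cB)
\]
has no zeros in $\re z\geq0$. Under $u=-Kx$ we have $v=-\Delta x$, so \eqref{square} gives $J\leq\|x(0)\|_P^2+\eps J/2$. Finally, $(1-\eps/2)^{-1}\leq1+\eps$.\QEDA

\medskip
{\it Proof of Lemma~\ref{le:sparse}:}
Let $Z=\sum_eZ_e$. By \cite[Theorem 3]{CHS}, there are weights $c_e\geq0$, of which $O(D/\delta^2)$ are nonzero, with $0\preceq\sum_e(c_e-1)Z_e\preceq\delta Z$. The Cauchy--Schwarz inequality for this semidefinite form gives
\[
(a^\top\Delta b)^2\leq\delta^2\Big(a^\top\sum_eU_ea\Big)\Big(b^\top\sum_eV_eb\Big).
\]
Maximize over unit vectors $a$.\QEDA

\medskip
{\it Proof of Lemma~\ref{le:sector}:}
\emph{Step 1: continuation.} Let $\cH$ be the space of complex trajectories $w=(x,u)$, and let $\cH_0$ be the subspace with $x(0)=0$. By \eqref{square}, each of the equivalent norms $\|w\|_s=J_s(w)^{1/2}$, $s>0$, makes $\cH$ a Hilbert space. Define
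\[
a_\zeta(w,w')=\int_0^\infty\big(x'^*(Q_0+\zeta\tilde Q)x+u'^*u\big)dt.
\]
For $\zeta=se^{\jmath\theta}$ with $|\theta|<\pi$,
\begin{equation}\label{coer}
\begin{split}
|a_\zeta(w,w')|&\leq\|w\|_s\|w'\|_s,\\
\re\big(e^{-\jmath\theta/2}a_\zeta(w,w)\big)&=\cos(\theta/2)\|w\|_s^2.
\end{split}
\end{equation}
By the Lax--Milgram theorem, there is a unique trajectory $w_\zeta(x_0)$ that starts at $x_0$ and satisfies $a_\zeta(w_\zeta(x_0),w')=0$ for all $w'\in\cH_0$. It is analytic in $\zeta$, since it is obtained by inverting an operator that is affine in $\zeta$. Define $p(\zeta)$ by
\[
x_1^*p(\zeta)x_0=a_\zeta(w_\zeta(x_0),w_1(x_1)),
\]
and put $k(\zeta)=B^\top p(\zeta)$ and $A_\zeta=A-Bk(\zeta)$.

For $\zeta>0$, these are the optimal trajectory, the Riccati solution and the optimal gain. By the identity theorem, the following facts persist for all $\zeta$. The matrix $p(\zeta)$ is symmetric, satisfies $p(\bar\zeta)=\overline{p(\zeta)}$, and solves the Riccati equation with weight $Q_0+\zeta\tilde Q$. The trajectory $w_\zeta(x_0)$ is generated by $u=-k(\zeta)x$. In particular, $A_\zeta$ is Hurwitz.

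Write $v_\zeta(w)=u+k(\zeta)x$. Integrating $\frac d{dt}(x'^*p(\zeta)x)$ gives
\begin{equation}\label{fact}
a_\zeta(w,w')=\langle v_\zeta(w),v_{\bar\zeta}(w')\rangle,\qquad w,w'\in\cH_0.
\end{equation}

\emph{Step 2: a reverse H\"older inequality.} Fix $|\theta|\leq3\pi/4$, so that $\cos(\theta/2)>1/3$. The map $w\mapsto v_s(w)$ identifies $(\cH_0,\|\cdot\|_s)$ isometrically with $L^2$, and thus with the Hardy space $H^2$ of the right half-plane. The transfer function from $v_s$ to $v_\zeta$ and its inverse are
\begin{align*}
U(z)&=I+(k(\zeta)-k(s))(zI-A_s)^{-1}B,\\
U(z)^{-1}&=I+(k(s)-k(\zeta))(zI-A_\zeta)^{-1}B.
\end{align*}
Let $\tilde U$ be the corresponding function for $\bar\zeta$, and let $\mathsf M_U$ denote multiplication by $U$ on $H^2$. By \eqref{coer} and \eqref{fact}, the operator $\mathsf T=\mathsf M_{\tilde U}^*\mathsf M_U$ satisfies $\|\mathsf T\|\leq1$ and $|\langle\mathsf Tv,v\rangle|\geq\|v\|^2/3$.

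We test $\mathsf T$ on reproducing kernels, as is customary for Toeplitz operators (compare \cite{Treil}). Fix $0\neq h\in\mathbb C^m$ and put $f=U^{-1}h$. Let $\varphi_z$ be the normalized reproducing kernel at $z$, and put $v=f\varphi_z$. Then $\mathsf Tv=g\varphi_z$, where $g=\tilde U(z)^*h$. Thus $|g|\leq\|v\|$ and
\[
\|v\|^2/3\leq|\langle g\varphi_z,f\varphi_z\rangle|=|f(z)^*g|\leq|f(z)|\,\|v\|.
\]
Therefore
\begin{equation}\label{rh}
\|f\varphi_z\|\leq3|f(z)|,\qquad\re z>0.
\end{equation}

\emph{Step 3: using the degree of $f$.} Let $\pi_1,\dots,\pi_n$ be the eigenvalues of $A_\zeta$, and put $\sigma_j=-\re\pi_j$ and $\tau=\re z$. Map the half-plane conformally to the disk so that $z$ goes to $0$. Then $f$ becomes a function $\hat f$ with $\|\hat f\|_{H^2}=\|f\varphi_z\|$ and $|\hat f'(0)|=2\tau|f'(z)|$. It is a polynomial of degree at most $n$ divided by $\prod_j(1-\bar a_j\omega)$, where $a_j$ is the image of $-\bar\pi_j$. Moreover,
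\[
1-|a_j|^2=\frac{4\tau\sigma_j}{|z-\pi_j|^2}\leq\frac{4\tau\sigma_j}{(\tau+\sigma_j)^2}.
\]
The components of $(\hat f(\omega)-\hat f(0))/\omega$ lie in the model space of the Blaschke product with zeros $a_j$. Evaluation at $0$ on that space has squared norm $1-\prod_j|a_j|^2\leq\sum_j(1-|a_j|^2)$. Together with \eqref{rh}, this yields
\[
\frac{|f'(z)|}{|f(z)|}\leq3\sum_{j=1}^n\frac{\sqrt{\sigma_j/\tau}}{\tau+\sigma_j}.
\]
Each summand has integral $\pi$ over $0<\tau<\infty$. We integrate along a horizontal ray and use $f(\infty)=h$ to obtain $|f(z)|\geq e^{-3\pi n}|h|$. Hence $\|U\|_\infty\leq e^{3\pi n}$.

Finally, let $w\in\cH$ and $w^0=w-w_\zeta(x(0))\in\cH_0$. Since $a_\zeta(w^0,w^0)=a_\zeta(w,w^0)$, \eqref{coer} gives $\|w^0\|_s\leq3\|w\|_s$. Also $v_\zeta(w)=v_\zeta(w^0)$. Thus $\|k(\zeta)x\|\leq\|u\|+3e^{3\pi n}\|w\|_s$, which proves \eqref{sector}.\QEDA

\medskip
{\it Proof of Theorem~\ref{th:hom}:}
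Replace $x_i$ by $\sqrt{\mu_i}x_i$ and $u_i$ by $R_i^{1/2}u_i$. The agents remain identical, and now $R=I$ and $Q=I\otimes Q_0+\cL\otimes\tilde Q$. In an orthonormal eigenbasis of $\cL$, a trajectory splits into single-agent trajectories $(x^a,u^a)$ with $J=\sum_aJ_{\lambda_a}(x^a,u^a)$, and $K^\star$ acts on the $a$-th one as $k(\lambda_a)$. Assumption~\ref{as:1} gives observability of each of these problems, so Lemma~\ref{le:sector} applies.

Put $k_0=k(0)$ if $\cL$ is singular and $k_0=0$ otherwise, and let $g=k-k_0$. By \eqref{square} and \eqref{sector},
\begin{equation}\label{gb}
\|g(\zeta)x\|\leq(\alpha+2)J_{|\zeta|}(x,u)^{1/2},\qquad|\arg\zeta|\leq3\pi/4.
\end{equation}
Applying this to finitely many fixed trajectories whose states span $\mathbb R^n$ shows that $\|g(\zeta)\|^2$ is bounded by a multiple of $1+|\zeta|$.

\emph{Step 1: cutoff.} Let $\lambda_-$ and $\lambda_+$ be the extreme positive eigenvalues of $\cL$. Put $\delta_0=\sqrt\eps/32$, $a_0=\delta_0\lambda_-$, $b_0=\lambda_+/\delta_0$ and
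\[
\psi(\zeta)=\frac{\zeta b_0}{(\zeta+a_0)(\zeta+b_0)}.
\]
Let $K^\psi$ act on the $a$-th mode as $k_0+\psi(\lambda_a)g(\lambda_a)$. It agrees with $K^\star$ when $\lambda_a=0$. Otherwise $0\leq1-\psi(\lambda_a)\leq2\delta_0$, and $\|g(\lambda_a)x^a\|\leq4J_{\lambda_a}^{1/2}$ by \eqref{square}. Hence
\begin{equation}\label{cut}
\|(K^\psi-K^\star)x\|\leq\tfrac14\sqrt{\eps J}.
\end{equation}

\emph{Step 2: expansion in edges.} Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg\zeta|<3\pi/4$. The function $\psi(\zeta)g(\zeta)/\zeta$ is bounded in the sector and decays at infinity. We apply Cauchy's formula to it at $\lambda_a>0$ and multiply by $\lambda_a$. The resulting identity is trivially true at $\lambda_a=0$, so
\[
K^\psi-I\otimes k_0=\frac1{2\pi\jmath}\int_{\mathcal C}\cL(\zeta I-\cL)^{-1}\otimes g(\zeta)\,\frac{\psi(\zeta)\,d\zeta}\zeta.
\]
Let $d\nu=|\psi(\zeta)||d\zeta|/(2\pi|\zeta|)$. On $\mathcal C$ we have $|\zeta+b|\geq(|\zeta|+b)/3$ for $b>0$. Thus the mass of $\nu$ is at most some $\Lambda\geq1$ with $\Lambda=O(\log(b_0/a_0))=O(\log(2\kappa/\eps))$.

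The matrix $e^{-t\cL}$ is entrywise nonnegative, and $\cL M^{1/2}\mathbf 1\geq0$. Hence $M^{1/2}(I-e^{-t\cL})M^{1/2}$ is symmetric, with nonpositive off-diagonal entries and nonnegative row sums. It follows that
\[
I-e^{-t\cL}=\sum_eh_e(t)b_eb_e^\top,\qquad h_e(t)\geq0,
\]
where $b_e$ ranges over the vectors $M^{-1/2}(e_i-e_j)$, $i<j$, and $M^{-1/2}e_i$. For $\zeta\in\mathcal C$ and $s=|\zeta|$ we have $\re\zeta=-s/\sqrt2$, and
\[
\cL(\zeta I-\cL)^{-1}=\int_0^\infty\zeta e^{\zeta t}(I-e^{-t\cL})dt=\sum_ef_e(\zeta)b_eb_e^\top,
\]
with $f_e(\zeta)=\int_0^\infty\zeta e^{\zeta t}h_e(t)dt$. Taking absolute values inside this integral gives
\begin{equation}\label{dom}
\begin{split}
\sum_e|f_e(\zeta)|b_eb_e^\top&\preceq\sqrt2\,\cL(\cL+sI/\sqrt2)^{-1}\\
&\preceq2\cL(\cL+sI)^{-1}.
\end{split}
\end{equation}
Since $K^\psi$ is real, we can write $K^\psi=I\otimes k_0+\sum_eF_e$ with
\[
F_e=b_eb_e^\top\otimes\re\int_{\mathcal C}|f_e|\,\theta_e\,g\,d\nu
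\]
for some scalar functions $\theta_e$ of modulus one.

\emph{Step 3: sparsification.} Define
\[
U_e=b_eb_e^\top\otimes I_m\!\int_{\mathcal C}|f_e|d\nu,\quad V_e=b_eb_e^\top\otimes\re\!\int_{\mathcal C}|f_e|g^*g\,d\nu.
\]
These integrals converge by \eqref{dom} and the growth bound on $g$. The matrices $Z_e$ of Lemma~\ref{le:sparse} are positive semidefinite, because $[I,\theta_eg]^*[I,\theta_eg]\succeq0$. By \eqref{dom}, $\sum_eU_e\preceq2\Lambda I$. Note also that $\frac\lambda{\lambda+s}J_s\leq J_\lambda$. With \eqref{dom} and \eqref{gb}, this gives for every trajectory
\begin{align*}
\int_0^\infty x^\top\sum_eV_ex\,dt&\leq\int_{\mathcal C}\sum_a\frac{2\lambda_a}{\lambda_a+|\zeta|}\|g(\zeta)x^a\|^2d\nu\\
&\leq2\Lambda(\alpha+2)^2J.
\end{align*}
Apply Lemma~\ref{le:sparse} with $\delta=\sqrt\eps/(8\Lambda(\alpha+2))$, and put $K=I\otimes k_0+\sum_ec_eF_e$. Then $\|(K-K^\psi)x\|\leq\frac14\sqrt{\eps J}$. By \eqref{cut} and Lemma~\ref{le:gain}, $K$ is $(1+\eps)$-optimal. Each nonzero $c_e$ creates at most two links, and there are $O((n+m)N/\delta^2)$ of them.\QEDA

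\medskip
{\it Proof of Theorem~\ref{th:dense}:}
In this proof $h\to0$. Constants may depend on $N$, $G_0$ and $c$, but not on $h$ or $K$. Write $[\xi]$ for the state with $q=\dot q=0$ and the given $\xi\in\mathbb R^N$.

\emph{Step 1: four estimates of the optimal cost.} Steering each agent to rest in unit time gives
\begin{equation}\label{e1}
\|x\|_P=O(\sqrt w\,|x|).
\end{equation}
Next, start agent $i$ at $(0,1,0)$ and leave the others at rest. Put $\tau=w^{-1/4}$. In the time $t/\tau$, with the variables $q_i/\tau$, $\dot q_i$, $\xi_i/\tau^2$ and $\tau u_i$, the agent has the form \eqref{cart} with $z_i$ replaced by $\tau z_i$. This system is uniformly controllable as $h\to0$. The agent can therefore be brought to rest in time $\tau$ at cost $O(\tau^{-1}+w\tau^3)$. Hence
\begin{equation}\label{e2}
\|P^{1/2}\cB\|=O(w^{1/8}).
\end{equation}

Let $x^j=[((z_i-1)^j)_i]$. We claim that
\begin{equation}\label{e3}
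\|x^j\|_P=O(1),\qquad0\leq j\leq r.
\end{equation}
Give all agents the same input. They then share one position $q$, and the coupling cost vanishes. Let $\eta_l$ be the divided difference of $\xi_1,\dots,\xi_l$ at the nodes $z_1,\dots,z_l$. The product rule for divided differences gives
\[
\dot\eta_1=z_1\eta_1+q,\qquad\dot\eta_l=z_l\eta_l+\eta_{l-1}\quad(l\geq2).
\]
This chain is uniformly controllable as $h\to0$. Its initial state is bounded, since the divided differences of $(z-1)^j$ are bounded. Newton's interpolation formula gives $|\xi|=O(|\eta|)$. Steering the chain to rest in unit time proves \eqref{e3}.

Finally, suppose that $|\xi|=1$ and $\sum_i\xi_ii^j=0$ for $0\leq j<s$. We claim that
\begin{equation}\label{e4}
\sqrt w=O(\|[\xi]\|_P).
\end{equation}
Every trajectory from $[\xi]$ satisfies $\xi_i=-\int_0^\infty e^{-z_it}q_i\,dt$. Hence
\[
1=-\int_0^\infty\sum_i\xi_ie^{-z_it}\big(q_1+(q_i-q_1)\big)dt.
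\]
Taylor's theorem gives $|\sum_i\xi_ie^{-z_it}|=O(h^st^se^{-t})$. Moreover $\|q_1\|\leq\sqrt J$, and $\|q_i-q_1\|=O(\sqrt{J/w})$ because the graph is connected. Since $h^s=w^{-1/2}$, we get $1=O(\sqrt{J/w})$, which is \eqref{e4}.

\emph{Step 2: short rows are small.} Let $K$ be $c$-optimal, with cost matrix $P_K$. Then $P\preceq P_K\preceq cP$, and the Lyapunov equation for $P_K$ gives
\[
|Kx|^2\leq-2x^\top P_K\cA_Kx\leq2c\|x\|_P\big(\|\cA x\|_P+\|\cB Kx\|_P\big).
\]
Since $\cA x^j=x^j+x^{j+1}$, estimates \eqref{e2} and \eqref{e3} imply that $|Kx^j|=O(w^{1/8})$ for $0\leq j<r$.

Call a row of $K$ \emph{short} if at most $r$ of its coefficients on $\xi$ are nonzero, and \emph{long} otherwise. The coefficients $k_l$ of a short row satisfy $\sum_lk_ll^j=O(w^{1/8}h^{1-r})$ for $0\leq j<r$. Inverting the Vandermonde matrix on their support gives $k_l=O(w^{1/8}h^{1-r})$.

\emph{Step 3: many rows are long.} Suppose that fewer than $N-s$ rows are long. Then there is a unit vector $\xi$, orthogonal to $(i^j)_i$ for $0\leq j<s$, such that every long row vanishes on $x=[\xi]$. Thus $|Kx|=O(w^{1/8}h^{1-r})$. Also $|(I-\cA)x|=O(h)$.

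The flow $e^{\cA_Kt}$ does not increase the $P_K$-norm. Hence $(I-\cA_K)^{-1}=\int_0^\infty e^{-t}e^{\cA_Kt}dt$ has induced $P$-norm at most $\sqrt c$. By \eqref{e1} and \eqref{e2},
\begin{align*}
\|x\|_P&\leq\sqrt c\,\|(I-\cA)x+\cB Kx\|_P\\
&=O(h\sqrt w+w^{1/4}h^{1-r})=O(\sqrt{hw}),
\end{align*}
where we used $w^{1/4}=h^{1/2-r}$. For small $h$, this contradicts \eqref{e4}.

So at least $N-s$ rows are long, and each of them has at least $r$ links. The total is at least $r(N+1-2r)\geq(N+1)^2/8-1/2\geq N^2/8$.\QEDA

\medskip
{\it Proof of Theorem~\ref{th:walk}:}
Let $\Pi=\diag\{\Pi_i\}$ and $L=(1+\gamma)\sqrt\beta$.

\emph{Step 1: a sufficient condition.} Consider a trajectory of agent $i$, with cost $J_i$ for the weight $Q_i$. Put $f(t)=\|x_i(t)\|_{\Pi_i}$ and $v=u_i+B_i^\top\Pi_ix_i$. The single-agent versions of \eqref{diss} and \eqref{square} give $f(t)^2\leq J_i$ and $\|v\|^2\leq J_i$. We split $x_i(t+T)$ into the free and forced responses of $\bar A_i$, and apply \eqref{diss} to the forced one. This gives
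\[
f(t+T)^2\leq\tfrac12f(t)^2+2\int_t^{t+T}|v|^2.
\]
Integrating over $t\geq0$ yields $\int_0^\infty f^2\leq6TJ_i$. Assumption~\ref{as:2} implies $\sum_iJ_i\leq(1+\gamma)J$. By Lemma~\ref{le:gain}, it is therefore enough to achieve
\begin{equation}\label{goal}
\|(K-K^\star)\Pi^{-1/2}\|\leq\delta L,\qquad\delta^2=\frac\eps{12(1+\gamma)^3\chi}.
\end{equation}

\emph{Step 2: expansion in walks.} Let $y_i=Cx_i$ along the optimal trajectory of the MAS, and put $W_{ii}=0$. With the other agents fixed, the trajectory of agent $i$ minimizes \eqref{track} for $r=\sum_jW_{ij}y_j$. Hence
\[
y_i=H_ix_i(0)+\Gamma_i\sum_jW_{ij}y_j.
\]
For the response $y=\Gamma_ir$ from rest, optimality with respect to rescaling the trajectory gives
\[
d_i\langle r,y\rangle=\int_0^\infty(x_i^\top Q_ix_i+|u_i|^2)dt\geq d_i(1+1/\gamma)\|y\|^2.
\]
So $\|\Gamma_i\|\leq\rho$. Also $d_j\|H_jx\|^2\leq\|x\|_{\Pi_j}^2$, and hence $\|\Phi_i\|^2\leq\beta d_i$. The Neumann series for $y$ converges, and \eqref{ops} yields
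\begin{equation}\label{exp}
\begin{split}
K^\star&=K^0+\sum_pW(p)\,e_ie_j^\top\otimes K_p,\\
\|K_p\Pi_j^{-1/2}\|&\leq\rho^{l-1}\sqrt{\beta d_i/d_j}.
\end{split}
\end{equation}
Here $p$ runs over all walks, $i$ and $j$ are its first and last vertices, $l$ is its length, and $W(p)$ is the product of its transition probabilities. Reversibility gives $d_iW(p)=d_jW(\bar p)$. Let $\mathsf p_{ij}$ be the probability that a stopped walk from $i$ ends at $j$. Then $\sum_j\mathsf p_{ij}=1$ and $d_i\mathsf p_{ij}=d_j\mathsf p_{ji}$.

\emph{Step 3: part (i).} By \eqref{exp}, the $(i,j)$ block $N_{ij}$ of $(K^\star-K^0)\Pi^{-1/2}$ satisfies
\[
\|N_{ij}\|\leq L\,\mathsf p_{ij}\sqrt{d_i/d_j}=L\sqrt{\mathsf p_{ij}\mathsf p_{ji}}.
\]
Apply Lemma~\ref{le:sparse} with $e=(i,j)$ and
\begin{gather*}
U_e=L\mathsf p_{ij}\,e_ie_i^\top\otimes I_m,\qquad V_e=L\mathsf p_{ji}\,e_je_j^\top\otimes I_n,\\
F_e=e_ie_j^\top\otimes N_{ij}.
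\end{gather*}
The bound on $N_{ij}$ gives $Z_e\succeq0$, and both $\sum_eU_e$ and $\sum_eV_e$ equal $L$ times an identity matrix. Thus $K=K^0+\sum_ec_eF_e\Pi^{1/2}$ satisfies \eqref{goal} and has $O((n+m)N/\delta^2)$ links.

\emph{Step 4: part (ii).} The expected number of times that $M_p/N_w$ is added is $N_w(1-\rho)\rho^{l-1}W(p)(1+d_i/d_j)$. Hence $\mathbb EK=K^\star$ by \eqref{exp}.

Put $Y_p=(M_p+M_{\bar p})\Pi^{-1/2}/L$. By \eqref{exp}, each of its two terms has norm at most $a_{ij}=\sqrt{d_id_j}/(d_i+d_j)\leq1/2$. Therefore $\|Y_p\|\leq1$, and both $Y_pY_p^\top$ and $Y_p^\top Y_p$ are bounded by $2a_{ij}^2(e_ie_i^\top+e_je_j^\top)\otimes I$. For every vertex $i$,
\[
\sum_j(\mathsf p_{ij}+\mathsf p_{ji})a_{ij}^2=\sum_j\mathsf p_{ij}\frac{d_i}{d_i+d_j}\leq1.
\]
So $(K-K^\star)\Pi^{-1/2}/L$ is a sum of independent centered matrices of norm at most $b=2/N_w$. The sums of their left and right second moments have norm at most $v=2/N_w$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} bounds the probability that \eqref{goal} fails by
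\[
(n+m)N\exp\Big(\frac{-\delta^2/2}{v+b\delta/3}\Big)\leq(n+m)Ne^{-3N_w\delta^2/16}\leq\vartheta.
\]
\QEDA

\medskip
{\it Proof of Theorem~\ref{th:osc}:}
We first treat a limiting instance that is neither connected nor observable, and perturb it in Step 5. Let $\sigma_0$ be a small absolute constant. Until Step 5, implied constants do not depend on $\sigma_0$. Assume $\eps\leq\sigma_0/2$, and put
\[
\sigma=\frac{\sigma_0}{\gamma^2},\quad M=\min\Big\{N,\Big\lfloor\frac{\sigma_0\gamma}\eps\Big\rfloor\Big\}\geq2,\quad\mu=\frac\gamma{M+\gamma}.
\]
Note that $2/3\leq M\mu\leq\gamma$. Split the agents into groups with sizes in $[M,2M)$. On a group of size $M'$, let $G=\gamma(I-\mathbf 1\mathbf 1^\top/M')$, and give its agents the frequencies $\omega_k=1+1/M',\,1+2/M',\dots,2$. Agent $k$ has the states $y_k\in\mathbb R$ and $\xi_k\in\mathbb C\cong\mathbb R^2$, with
\[
\dot y_k=u_k,\qquad\dot\xi_k=z_k\xi_k+y_k,\qquad z_k=\sigma+\jmath\omega_k.
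\]
Let $\bar Q_k=\tilde Q=\diag\{1,0,0\}$ and $R_k=1$. The running cost is $|u|^2+|Sy|^2$, where $S=(I+G)^{1/2}$. The matrix $S$ acts as $1$ on vectors that are constant on groups, and as $g=\sqrt{1+\gamma}$ on their orthogonal complement.

\emph{Step 1: the optimal gain.} We complexify the state space by adding coordinates $\xi_{-k}$ with $z_{-k}=\bar z_k$. Inequalities between real quadratic forms remain valid. For each signed index $k$, put
\[
r_k=(z_kI+S)^{-1}e_{|k|},\qquad\eta_k=\frac{\sqrt{2\sigma}}{|r_k|}(\xi_k+r_k^\top y).
\]
Let $F$ have the rows $r_k^\top/|r_k|$, and let $Z=\diag\{z_k\}$. With $v=u+Sy$,
\[
J=y(0)^*Sy(0)+\|v\|^2,\qquad\dot\eta=Z\eta+\sqrt{2\sigma}Fv.
\]
Let $X$ solve $ZX+XZ^*=2\sigma FF^*$, that is,
\[
X_{kl}=\frac{2\sigma(FF^*)_{kl}}{z_k+\bar z_l},\qquad X_{kk}=1.
\]
We show in Step 2 that $\|X-I\|\leq1/4$. Completing the square then gives \eqref{diss} and \eqref{square} with
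\begin{gather*}
\|x\|_P^2=y^*Sy+\eta^*X^{-1}\eta,\\
K^\star x=Sy+H\eta,\qquad H=\sqrt{2\sigma}F^*X^{-1}.
\end{gather*}
The optimal closed loop is
\begin{equation}\label{cl}
\dot y=-Sy-H\eta,\qquad\dot\eta=-XZ^*X^{-1}\eta.
\end{equation}
It is stable, so $P\succ0$ is the stabilizing Riccati solution.

\emph{Step 2: $H$ is dense.} All these matrices are block diagonal with respect to the groups. From the two eigenvalues of $S$ we get $|r_k|^2\asymp1/M+1/\gamma=1/(M\mu)$. For an agent $i\neq|k|$ in the same group,
\[
|r_k(i)|=\frac{g-1}{M'|z_k+1||z_k+g|}\asymp\frac1M.
\]
In the same way, $r_k^\top\bar r_l=O(1/M)$ for $|k|\neq|l|$. For different agents in one group, we therefore have
\begin{equation}\label{Fent}
|F_{ki}|^2\asymp\mu/M,\qquad(FF^*)_{kl}=O(\mu).
\end{equation}
Summing along the rows of $FF^*$ gives $\|F\|^2=O(M\mu)$.

Write $X=X_0+X_1$, where $X_0$ contains the entries with $|k|=|l|$. Then $\|X_0-I\|\leq\sigma$. Within one group, the spacing of the frequencies gives
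\[
\sum_{|l|\neq|k|}\frac{\sigma^2}{|z_k+\bar z_l|^2}=O(\sigma M).
\]
So each group block of $X_1$ has squared Frobenius norm $O(\mu^2M^2\sigma)=O(\sigma_0)$. Hence $\|X-I\|\leq1/4$ for small $\sigma_0$, and $\|H\|^2=O(\sigma\gamma)=O(1/\gamma)$. Using $X^{-1}-X_0^{-1}=-X^{-1}X_1X_0^{-1}$ group by group, we obtain
\begin{equation}\label{Hd}
H/\sqrt{2\sigma}=F^*X_0^{-1}+E,\qquad\|E\|_F^2=O(N\mu\sigma_0).
\end{equation}
By \eqref{Fent}, for different agents $i$ and $k$ in one group, the $1\times2$ block of $F^*X_0^{-1}$ in row $i$ and columns $\pm k$ has squared norm $\asymp\mu/M$.

\emph{Step 3: every near-optimal gain is close to $H$.} Let $K=K^\star+\Delta$ be $(1+\eps)$-optimal, and let $x(t)=e^{\cA_Kt}x_0$. In this step, operators on the state space carry the induced $P$-norm. By \eqref{square},
\begin{equation}\label{near}
\|\Delta x\|^2\leq\eps\|x_0\|_P^2,\qquad\|Sy\|^2\leq2\|x_0\|_P^2.
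\end{equation}
The difference $x(t)-e^{\cA_\star t}x_0$ starts from rest and is driven through $\cA_\star$ by the input $-\Delta x$. Thus \eqref{diss} gives
\begin{equation}\label{flow}
\|e^{\cA_Kt}-e^{\cA_\star t}\|\leq\sqrt\eps,\qquad t\geq0.
\end{equation}

We use the following observation twice. Let $\pi$ be a $P$-orthogonal projection with $\pi\cA_\star=\pi\cA_\star\pi$ and $\|\pi\cA_\star\|\leq\omega$. Suppose that $\|\Delta\pi x\|^2=O(\eps)\|x_0\|_P^2$ for all $x_0$. By \eqref{flow}, $\|\pi e^{\cA_Kt}\pi-\pi\|\leq1/2$ for $t\leq1/(4\omega)$. Choose $x_0=\pi x_0$ of unit norm at which $\Delta\pi$ attains its norm. Then $|\Delta\pi x(t)|\geq\|\Delta\pi\|/2$ on this interval, and so $\|\Delta\pi\|^2=O(\eps\omega)$.

Let $\pi_1$, $\pi_2$ and $\pi_3$ project, respectively, onto the deviation of $y$ from its group averages, onto those averages, and onto $\eta$. These projections are $P$-orthogonal. By \eqref{near},
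\[
\int_0^\infty\big(g\|\pi_1x\|_P^2+\|\pi_2x\|_P^2\big)dt\leq2\|x_0\|_P^2.
\]
By \eqref{cl}, $\|\cA_\star\|=O(g)$. The observation with $\pi=I$ gives $\|\Delta\|^2=O(\eps g)$. Hence $\|\Delta\pi_1x\|^2=O(\eps)\|x_0\|_P^2$, and by \eqref{near} the same bound holds for $\Delta(\pi_2+\pi_3)x$.

In \eqref{cl}, the averages and $\eta$ evolve autonomously, with a generator of norm $O(1)$. The observation with $\pi=\pi_2+\pi_3$ gives $\|\Delta\pi_2\|^2=O(\eps)$. Hence $\|\Delta\pi_2x\|^2=O(\eps)\|x_0\|_P^2$. Let $\Delta_\eta$ be the coefficient of $\eta$ in $\Delta x$. We conclude that
\begin{equation}\label{eta}
\|\Delta_\eta\eta\|^2=O(\eps)\|x_0\|_P^2.
\end{equation}

Let $\Psi(t)$ be the block of $e^{\cA_Kt}$ that maps $\eta(0)$ to $\eta(t)$. By \eqref{flow}, it is within $O(\sqrt\eps)$ of $Xe^{-Z^*t}X^{-1}$. For $t\leq1/\sigma$, its least singular value is therefore at least $\frac3{5e}-O(\sqrt\eps)\geq\frac16$. Summing \eqref{eta} over the $2N$ initial states $y=0$, $\eta=e_k$ gives
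\begin{equation}\label{DF}
\frac{\|\Delta_\eta\|_F^2}{36\sigma}\leq\int_0^\infty\|\Delta_\eta\Psi(t)\|_F^2dt=O(\eps N).
\end{equation}

\emph{Step 4: counting.} Let $D$ be the number of ordered pairs $(i,k)$ of different agents in one group with $K(i,k)=0$. For such a pair, $u_i$ does not depend on $\xi_{\pm k}$, so the corresponding block of $H+\Delta_\eta$ vanishes. By \eqref{Hd} and \eqref{DF}, $D\mu/M=O(N\mu\sigma_0+\eps N)$. Since $\eps/\mu=\eps+\eps M/\gamma\leq2\sigma_0$, we get $D=O(\sigma_0NM)$. For small $\sigma_0$, this is at most half of the at least $N(M-1)$ pairs. Therefore
\[
n_c(K)\geq\frac{NM}4\geq\frac{\sigma_0}8N\min\{N,\gamma/\eps\}.
\]

\emph{Step 5: the assumptions.} Fix $\sigma_0$. Each agent is controllable, and $d_i<\gamma$. The stabilizing solution of \eqref{local} is given by Step 1 for a single agent, with $S=\sqrt{1+d_i}\in[1,g]$, $\|F\|^2=2$ and $\|X-I\|\leq\sigma$. In the coordinates $(y,\eta)$ the input matrix is $(1,\sqrt{2\sigma}F)$, so $\beta=O(\sqrt\gamma)$. By \eqref{cl}, the local closed loop has induced $\Pi_i$-norm $O(e^{-\sigma t})$. This is at most $1/4$ at some time $T=O(1/\sigma)$. Hence $\chi=O(\gamma^{5/2})$.

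Now add $\nu I$ to each $\bar Q_k$. If there are several groups, also add edges of weight $\nu$ that connect them. For small $\nu>0$, Assumptions~\ref{as:1} and~\ref{as:2} hold. Stabilizing Riccati solutions depend continuously on the weights. So the bound on $\chi$ persists for small $\nu$, and the new optimal cost matrix is at most $(1+\eps/2)P$. The perturbation only increases the cost of each trajectory. A $(1+\eps/4)$-optimal gain for the new instance is therefore $(1+\eps)$-optimal for the old one. Renaming $\eps/4$ as $\eps$ completes the proof.\QEDA

\end{document}
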